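# Negative Curvature Stabilizes Gaussian Blurring Mean Shift: Consistency and the Recovery of Nested Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pratihar, Seal, Das and Chattopadhyay proposed Hyperbolic Gaussian Blurring Mean Shift (HypeGBMS) for clustering hierarchical data. We determine what this iteration computes as the sample size $N$ grows and the initial kernel window shrinks, taking the Möbius gyromidpoint as the weighted mean. Euclidean blurring amplifies sampling noise exponentially. We prove that negative curvature removes this instability at every bandwidth. With polylogarithmically many points per window, each observation climbs its own geodesic at an explicit speed until it reaches the scale of its cluster. For data on a compact manifold, the sample process therefore converges to a canonical population process, uniformly over all points and all iterations. In a location-scale mixture, almost all points leave their geodesics at bounded distance from the location-scale parameter of their own component, even when components are nested. This gives a clustering in $O(\log N)$ iterations that is consistent for spherical Gaussian mixtures above the initial resolution whenever the Bayes classifier is. On a nested mixture on the line, Euclidean GBMS mislabels a quarter of the sample for every bandwidth and stopping time.

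## 1 Introduction

Mean shift clusters a sample by moving each point to a kernel-weighted mean of its neighbours. In the original, *blurring*, version [2] the neighbours move too, and Gaussian Blurring Mean Shift (GBMS) forms tight clusters in few iterations [3]. Its statistical theory lags behind that of the non-blurring version [4, 5], and there is a reason. At small bandwidth, blurring resembles the backward heat equation: each linearized step multiplies some wavelengths of the sampling noise by $1+2/e$.

Pratihar et al. [1] moved GBMS to hyperbolic space in order to capture hierarchical structure, and reported large empirical gains. Their consistency theorems concern the critical points of the kernel density estimate of the original sample. Blurring replaces that sample at every step, so those theorems do not describe its iterates. Two questions are left open. Is the blurring process itself consistent when the initial window shrinks? Does curvature let it find hierarchical structure that the flat algorithm cannot?

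We answer both affirmatively. In the half-space model, averaging a densely sampled horizontal sheet multiplies its height by a constant $\Lambda>1$, and so widens the kernel window by the same factor. Each wavelength of the noise then spends only boundedly many steps in the unstable band. The sheet rises intact, and a cluster drops out of it when the window reaches the cluster's size.

**Contributions.**

1. We prove that observations follow vertical geodesics up to the scale at which the density varies near them, whatever the rest of the data does (Theorem 1). The sample size required is optimal up to a power of $\log N$.
2. We prove that the blurring process is consistent, uniformly in time (Theorem 2). To our knowledge this is the first such theorem for a blurring mean shift with vanishing initial window, in any geometry.
3. We prove that one run recovers the labels, locations and scales of a mixture with widely different and nested components (Theorem 3 and Corollary 1), which Euclidean GBMS cannot do (Proposition 2).

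Our version departs from [1] in two ways. We use the Möbius gyromidpoint instead of an iterated Möbius sum, whose value depends on the order of the data. For mixtures, we apply the stopping rule to each point separately and link only core points. Our embedding includes that of [1] when the features have unit norm.

## 2 Related Works

Convergence of Euclidean blurring for a fixed sample was studied by Cheng [6], Chen [7], and Yamasaki and Tanaka [8]. Chen also gave a consistency result for normal data at fixed bandwidth, which is the closest predecessor of Theorem 2. Arias-Castro and Qiao [4] proved consistency of non-blurring mean shift with vanishing bandwidth. The link with backward diffusion appears in [9] and, for self-attention, in [10].

Diffusion condensation [11, 12] blurs with a bandwidth that increases on a schedule, and variable-bandwidth mean shift [13] gives each point its own scale. In HypeGBMS the geometry produces both effects. Known advantages of hyperbolic space for hierarchies concern embedding a tree [14], relaxing a clustering objective [15], or learning on a tree [16]. The half-space is also the classical parameter space of location-scale families [17].

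Several of our tools adapt familiar ideas. Lemma 1 extends the ascent property of [6, 8]. Lemma 2 is a hyperbolic form of Stone's lemma [18, 19]. The product estimate in Lemma 4 is the one used for refinable functions [20]. The drift of frequencies out of an unstable band is analogous to Orr's mechanism in shear flows [21].

## 3 Preliminaries

### 3.1 Hyperbolic space

Curvature $-\kappa$ with bandwidth $\sigma$ is equivalent to curvature $-1$ with bandwidth $\sigma\sqrt\kappa$. We therefore fix curvature $-1$ and an **arbitrary** $\sigma>0$. We work in $\mathbb H=\{x=(u,z):u\in\mathbb R^p,\ z>0\}$, with
$$\cosh d(x,x')=1+\frac{|u-u'|^2+(z-z')^2}{2zz'},\qquad K_\sigma(x,x')=e^{-d(x,x')^2/2\sigma^2}.$$
Horizontal translations and dilations are isometries. Write $|x|^2=|u|^2+z^2$. We use the bounds $z/z'\le e^{d(x,x')}$ and $|x-x'|\le ze^{d(x,x')}$.

The hyperboloid coordinates of $x$ are $\hat x=(1,u,|x|^2)/z$. With $\langle a,b\rangle=\frac12(a_0b_2+a_2b_0)-a_1\cdot b_1$, we have $\langle\hat x,\hat x'\rangle=\cosh d(x,x')$. Also $|\hat x|\le3\cosh d(x,(0,1))$.

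### 3.2 The Möbius gyromidpoint

The gyromidpoint [22] of points $x_j$ with weights $w_j>0$ is the point $\bar x$ whose hyperboloid vector is proportional to $\sum_jw_j\hat x_j$. See [23, Theorem 1] for its equivalent forms. It commutes with isometries. With $\omega_j\propto w_j/z_j$ summing to one,
$$\bar u=\sum_j\omega_ju_j,\qquad|\bar x|^2=\sum_j\omega_j|x_j|^2,\qquad\bar z^2=\sum_j\omega_j\big(z_j^2+|u_j-\bar u|^2\big).\tag{1}$$
By linearity, there is $\lambda>0$ such that
$$\sum_jw_j\cosh d(y,x_j)=\lambda\cosh d(y,\bar x)\qquad\text{for all }y\in\mathbb H.\tag{2}$$

### 3.3 Sampling model

The data $X_1,\dots,X_N$ are i.i.d. with law $P$ and density $f$ on $M$. Here $M$ is either $\mathbb R^p$ or a compact $C^2$ submanifold of $\mathbb R^p$ without boundary, and $n=\dim M\ge1$. There are $\rho_0,C_0>0$ with the following properties.

* For $\xi\in M$, the volume of $M\cap B(\xi,r)$ is at most $C_0r^n$, and it is at least $r^n/C_0$ if $r\le\rho_0$.
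* Each $\xi_0\in M$ has a chart $\gamma(v)=\xi_0+v+\varphi(v)$, defined for tangent vectors $|v|<\rho_0$, whose image contains $M\cap B(\xi_0,\rho_0)$. Here $\varphi$ is normal, $\varphi(0)=0$, and $|D\varphi(v)|\le C_0|v|\le1$.

Both properties survive dilation by a factor at least $1$, with the same constants. Unless other parameters are named, constants $c,C$ depend only on $M$ and $\sigma$.

The initial resolution $h\in(0,1]$ always satisfies
$$Nh^n\ge(\log N)^{5n+12}.\tag{S}$$

## 4 HypeGBMS with Gyromidpoints

**Step 1: Lifting.** Set $x_i^{(0)}=(X_i,h)$.

For unit-norm features this is the embedding of [1]. Their exponential map at curvature $-\kappa$ puts the data, after rescaling, on a sphere of radius $2\sqrt\kappa$. There $\cosh d=1+\frac12\sinh^2(2\sqrt\kappa)|X_i-X_j|^2$, so the two configurations are isometric when $h=1/\sinh(2\sqrt\kappa)$.

**Step 2: Iterative update.** Let $w_{ij}=K_\sigma(x_i^{(t)},x_j^{(t)})$. The point $x_i^{(t+1)}$ is the gyromidpoint of the $x_j^{(t)}$ with weights $w_{ij}$. We write $\omega_{ij}$ for the corresponding weights in (1).

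Suppose the data were uniform on an $n$-plane. By (1), a step would fix $u$ and multiply all heights by $\Lambda$, where
$$\Lambda^2=1+\frac{\int_{\mathbb R^n}|\zeta|^2q(\zeta)\,d\zeta}{\int_{\mathbb R^n}q(\zeta)\,d\zeta},\qquad q(\zeta)=\exp\Big(-\frac2{\sigma^2}\operatorname{arsinh}^2\frac{|\zeta|}2\Big).$$
Each point would climb a vertical geodesic at speed $\nu=\log\Lambda>0$.

**Step 3: Cluster assignment.** Let $x_i^*$ be the position at which point $i$ leaves its geodesic, as defined in Section 5. Given $\delta,\rho>0$, call $i$ a *core* point if at least $\rho N$ of the $x_j^*$ lie within distance $\delta$ of $x_i^*$, as in DBSCAN [24]. Join core points at distance at most $\delta$, and return the connected components.

## 5 Stopping Criteria for HypeGBMS

Define
$$\tau_i=\max\big\{t:\ d\big(x_i^{(j)},(X_i,h\Lambda^j)\big)\le\nu/12\ \text{ for all }j\le t\big\},\qquad x_i^*=x_i^{(\tau_i)}.$$
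This only records a position. All points go on taking part in Step 2. The next lemma shows that a concentrated group cannot keep climbing, and in particular that each $\tau_i$ is finite.

**Lemma 1.** *For any data, any $a\in\mathbb R^p$, and integers $t_0\ge0$ and $\tau\ge1$, at most $CN/\sqrt\tau$ indices satisfy both $|X_i-a|\le\nu h\Lambda^{t_0}/12$ and $\tau_i\ge t_0+\tau$.*

*Proof.* Write $K_\sigma=g(\cosh d)$ and $G(y)=\int_y^\infty g$. Since $g$ decreases, $G$ is convex. The energy $\mathcal E=N^{-2}\sum_{i,j}G(\cosh d(x_i,x_j))$ lies in $[0,G(1)]$, and $G(1)<\infty$. For one step $x_i\mapsto x_i^+$, convexity gives
$$\mathcal E^+-\mathcal E\ge N^{-2}\sum_{i,j}w_{ij}\big[\cosh d(x_i,x_j)-\cosh d(x_i^+,x_j^+)\big].$$
Let $y_i$ be the reflection of $x_i$ through $x_i^+$. By (2), the sum $\sum_jw_{ij}\cosh d(y,x_j)$ has the same value at $y=x_i$ and at $y=y_i$. Using $w_{ij}=w_{ji}$,
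$$\mathcal E^+-\mathcal E\ge N^{-2}\sum_{i,j}w_{ij}\Big[\tfrac12\cosh d(y_i,x_j)+\tfrac12\cosh d(x_i,y_j)-\cosh d(x_i^+,x_j^+)\Big].$$
The points $x_i^+$ and $x_j^+$ are the midpoints of $[y_i,x_i]$ and $[x_j,y_j]$. The distance between two geodesics is convex in their common parameter [25, Proposition II.2.2], and $\cosh$ is convex and increasing. So every bracket is nonnegative.

Suppose $\beta N$ indices satisfy both conditions. For $t_0\le t\le t_0+\tau$, their positions are within $\nu/6$ of $(a,h\Lambda^t)$. In each of these $\tau$ steps they therefore move by at least $2\nu/3$, while their mutual distances stay at most $\nu/3$. For two of them, $d(y_i,x_j)\ge4\nu/3-\nu/3=\nu$. Their bracket is thus at least $\cosh\nu-\cosh(\nu/3)$, and $w_{ij}\ge e^{-\nu^2/18\sigma^2}$. Hence $c\beta^2\tau\le G(1)$. ∎

## 6 Computational Complexity Analysis of HypeGBMS

By (1), an iteration costs $O(N^2p)$, as does Step 3. The proofs of Theorems 2 and 3 show that $\nu^{-1}\log(1/h)+O(1)$ iterations suffice for any fixed accuracy. By (S), this is $O(\log N)$ iterations.

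## 7 Convergence Analysis of HypeGBMS

We first describe configurations close to a horizontal sheet. A *field* is a bounded Borel map $U=(V,\eta):M\to\mathbb R^p\times\mathbb R$, with the supremum norm. At scale $s$ it represents the configuration
$$\xi\mapsto\big(\xi+sV(\xi),\ se^{\eta(\xi)}\big).$$
A *population step* applies Step 2 to such a configuration, with sums replaced by integrals against $f$. Let $\Psi_s(U)$ be the field representing the result at scale $\Lambda s$. Moving $(\xi,s)$ to $(0,1)$ by an isometry gives
$$\Psi_s(U)(\xi)=\Theta(S(\xi)),\qquad S(\xi)=\int_M\Phi\Big(\frac{\xi'-\xi}s;U(\xi),U(\xi')\Big)\frac{f(\xi')}{f(\xi)}\frac{d\xi'}{s^n}.\tag{3}$$
Here $\Phi(\zeta;U,U')=K_\sigma(x,x')\hat x'$ with $x=(V,e^\eta)$ and $x'=(\zeta+V',e^{\eta'})$, and
$$\Theta(S)=\Big(\frac{S_1}{\Lambda S_0},\ \frac12\log\frac{\langle S,S\rangle}{\Lambda^2S_0^2}\Big).$$

For $|U|,|U'|\le1$, the function $\Phi$ and all its derivatives decay faster than any power of $|\zeta|$. Suppose $\log f$ is bounded, $s\le\rho_0$ and $\|U\|\le1$. By the volume bounds and (1), $S(\xi)$ then lies in a compact convex set of the form $\{|S|\le C,\ S_0\ge c,\ \langle S,S\rangle\ge e^{-2}S_0^2\}$. The map $\Theta$ is smooth near this set. Hence $\Psi_s$ has uniformly bounded first and second derivatives on the unit ball, and a small change in $S$ changes the output by at most $C$ times as much.

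**Proposition 1 (Stability).** *Let $A\ge1$. On $M$, or on a dilate of $M$ by a factor at least $1$, let $\log f$ be bounded by $A$ and $A$-Lipschitz. There are $c,C>0$, depending only on $M,\sigma,A$, with the following property. Let $s_t=s_0\Lambda^t$ and $\varepsilon\ge0$ satisfy $s_T\le c$ and $\varepsilon(1+T)^4\le c$. Suppose that*
$$\|U_0\|\le A(\varepsilon+s_0),\qquad\|U_{t+1}-\Psi_{s_t}(U_t)\|\le A(\varepsilon+s_t)\quad(t<T).\tag{4}$$

*(i) For $t\le T$, we have $\|U_t\|\le C\big(s_t+\varepsilon(1+t)^2\big)\le1$.*

*(ii) If $U_t'$ is a second such sequence, and the one-step errors of both are at most $A\varepsilon$, then*
$$\max_{t\le T}\|U_t-U_t'\|\le C(1+T)\big(\|U_0-U_0'\|+\varepsilon(1+T)\big).$$

The proof is in the Appendix.

**Remark.** Errors grow only polynomially in $T$, and $T=O(\log N)$. For Euclidean GBMS with unit bandwidth, the linearized step on uniform data has multiplier $1+|k|^2e^{-|k|^2/2}$ at frequency $k$. Errors there grow like $(1+2/e)^T$.

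### 7.1 Boundedness of Influence

Near edges and small clusters the data do not form a sheet, and we have no description of their motion. The following bound, valid for every configuration, will keep them from disturbing the rest.

**Lemma 2.** *There is $\Gamma=\Gamma(p,\sigma)$ such that, for every finite configuration, every $j$ and every $\ell\ge0$,*
$$\sum_{l:\ d(x_l,x_j)\ge\ell}\omega_{lj}\le\Gamma e^{-\ell^2/4\sigma^2}.$$

*Proof.* Partition $\mathbb H$ into the Voronoi cells of a maximal $1$-separated set. Each has diameter at most $2$, and at most $Ce^{pR}$ of them meet a ball of radius $R$. Suppose the cell of $x_l$ contains $N_l$ points, and put $d=d(x_l,x_j)$. Then
$$\omega_{lj}=\frac{w_{lj}z_l/z_j}{\sum_iw_{li}z_l/z_i}\le\frac{Ce^{d-d^2/2\sigma^2}}{N_l}.$$
The indices with $d\in[R,R+1)$ therefore contribute at most $Ce^{(p+1)R-R^2/2\sigma^2}$. Sum over $R=\ell,\ell+1,\dots$. ∎

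### 7.2 Geodesic Ascent

From now on $\varepsilon=(\log N)^{-5}$. Partition $M$ into the Voronoi cells of a maximal $(\varepsilon h/2)$-separated set. Each cell has diameter at most $\varepsilon h$ and volume at least $c(\varepsilon h)^n\ge c(\log N)^{12}/N$.

Call a cell $E$ *heavy* if $P(E)\ge(\log N)^{23/2}/N$. Let $\Omega_N$ be the event that every heavy cell contains between $(1-\varepsilon)NP(E)$ and $(1+\varepsilon)NP(E)$ sample points. There are at most $N$ heavy cells, so Chernoff's bound gives
$$\mathbb P(\Omega_N^c)\le2Ne^{-(\log N)^{3/2}/3}.$$

On $\Omega_N$, split each heavy cell into pieces of equal $P$-mass, one for each of its sample points, with each point in its own piece. Write $\iota(\xi)=j$ on the piece of $X_j$. Each piece has mass $(1+O(\varepsilon))/N$, and $|\xi-X_{\iota(\xi)}|\le\varepsilon h$.

For $0<r\le1$ and $m>0$, call $\xi_0$ *$(r,m)$-regular* if $f(\xi_0)r^n\ge m$ and $\log f$ is $(1/r)$-Lipschitz on $M\cap B(\xi_0,r)$. Nothing is required of $f$ outside this ball.

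**Theorem 1 (Geodesic ascent).** *For each $m>0$ there are $c_m>0$ and $N_m$ such that the following holds on $\Omega_N$, for every density $f$ and every $N\ge N_m$. If $X_i$ is $(r,m)$-regular and $h\Lambda^t\le c_mr$, then*
$$d\big(x_i^{(t)},(X_i,h\Lambda^t)\big)\le C\Big(\frac{h\Lambda^t}r+(\log N)^{-3}\Big).$$

*Proof.* Translate and dilate so that $X_i=0$ and $r=1$. The scales become $s_t=h\Lambda^t/r$. Let $T$ be the last time with $s_T\le c_m$. Then $T\le C\log N$, so $\varepsilon(1+T)^4\to0$.

Normalize masses so that $f(0)=1$. Each sample point then has the same mass $\mu$, with $N\mu\le1/m$. For large $N$, all cells contained in $B(0,1)$ are heavy, and we use $\iota$ only on these. Their pieces have mass $\mu(1+O(\varepsilon))$. Redefine $f$ outside $B(0,1)$ so that $\log f$ is bounded by $1$ and $1$-Lipschitz on the whole manifold. This $f$ defines $\Psi_s$.

We follow a slowly shrinking set of points. Put
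$$R_t=\tfrac9{10}-3\sum_{j<t}\sqrt{s_j},\qquad R_t'=R_t-\sqrt{s_t},\qquad I_t=\{j:|X_j|\le R_t\}.$$
For small $c_m$ we have $R_t'\ge3/4$. Call $\xi$ *live* at time $t$ if $\iota(\xi)$ is defined and belongs to $I_t$.

At live $\xi$, let $U_t(\xi)$ represent the actual position $x^{(t)}_{\iota(\xi)}$ at scale $s_t$. At other $\xi$, put $U_0(\xi)=0$ and $U_t(\xi)=\Psi_{s_{t-1}}(U_{t-1})(\xi)$. Then $\|U_0\|\le\varepsilon$.

The points outside $I_t$ are controlled by the barrier
$$\phi_t(x)=\big(R_t'^{\,2}-|x|^2\big)_+,\qquad Z_t=\mu\sum_{j\notin I_t}\phi_t(x_j^{(t)}).$$
Note that $Z_0=0$. Fix $\beta\ge n+2$ with $\Lambda^\beta\ge\Gamma+2$. We prove by induction that $Z_t\le s_t^\beta$ and that (4) holds, with $A$ depending only on $M$ and $\sigma$.

Assume both up to time $t<T$. Proposition 1 gives $\|U_t\|\le1$. Write $x_j=x_j^{(t)}$, and call two points *near* if their distance is at most $\ell_t=\frac14\log(1/s_t)$. If $j\in I_t$ and $x_l$ is near $x_j$, including the case $l=j$, then
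$$\big||x_l|-|X_j|\big|\le5s_t+3s_t^{3/4}\le\tfrac14\sqrt{s_t}.\tag{5}$$

*The barrier persists.* The function $\phi_{t+1}$ is convex in $|x|^2$. So (1) gives
$$Z_{t+1}\le\mu\sum_{l\notin I_{t+1}}\sum_j\omega_{lj}\,\phi_{t+1}(x_j).$$
We split the terms into three groups.

* Terms with $j\notin I_t$ total at most $\Gamma Z_t$, by Lemma 2 and $\phi_{t+1}\le\phi_t$.
* Terms with $j\in I_t$ and $x_l$ not near $x_j$ total at most $m^{-1}\Gamma e^{-\ell_t^2/4\sigma^2}$, by Lemma 2. This is at most $s_t^\beta$ for small $c_m$.
* In a remaining nonzero term, $j\in I_t$, the point $x_l$ is near $x_j$, and $|x_j|<R_{t+1}-\sqrt{s_t}$. By (5), $|x_l|\le|x_j|+\frac12\sqrt{s_t}$. If $l$ were in $I_t$, then (5) would give $|X_l|<R_{t+1}$, contradicting $l\notin I_{t+1}$. So $l\notin I_t$. Since $R_t'-R_{t+1}'\ge3\sqrt{s_t}$, we also have $\phi_{t+1}(x_j)\le\phi_t(x_l)$. As $\sum_j\omega_{lj}=1$, these terms total at most $Z_t$.

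Therefore $Z_{t+1}\le(\Gamma+2)s_t^\beta\le s_{t+1}^\beta$.

*The one-step error is small.* It vanishes unless $\xi$ is live at time $t+1$. In that case put $j=\iota(\xi)$. Then $U_{t+1}(\xi)=\Theta(S')$, where $S'$ is obtained from (3) by replacing the integral with the sum over the sample. There are four differences between $S'$ and $S(\xi)$.

* The sum over $I_t$ agrees with the integral over the live set up to $O(\varepsilon)$, because the pieces have mass $\mu(1+O(\varepsilon))$.
* Points $\xi'$ that are not live at time $t$ satisfy $|\xi'-\xi|\ge3\sqrt{s_t}-2\varepsilon s_0\ge\sqrt{s_t}$. By the decay of $\Phi$, they contribute $O(s_t)$ to the integral.
* An index $l\notin I_t$ contributes at most $C\mu s_t^{-n}e^{d-d^2/2\sigma^2}$ to the sum, where $d=d(x_j,x_l)$. Those with $d>\ell_t$ contribute at most $s_t$ in total, for small $c_m$.
* If $l\notin I_t$ and $d\le\ell_t$, then (5) gives $|x_l|\le R_t'-\sqrt{s_t}$, so $\phi_t(x_l)\ge\frac12\sqrt{s_t}$. These indices have total mass at most $2s_t^{\beta-1/2}$, and contribute $O(s_t^{\beta-n-1/2})=O(s_t)$.

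Hence the error is at most $C(\varepsilon+s_t)$, with $C$ independent of $A$ and $m$. Choosing $A$ at least this large closes the induction.

Finally, $i\in I_t$ for all $t\le T$. Proposition 1(i) and $\varepsilon(1+t)^2\le C(\log N)^{-3}$ give the claim. ∎

**Remark.** Condition (S) is needed up to its logarithmic factor. If $f$ is bounded and $Nh^n\to0$, then $\mathbb E\sum_{j\ne i}w_{ij}\cosh d(x_i^{(0)},x_j^{(0)})=O(Nh^n)\to0$. All but $o(N)$ points then barely move in the first step, and have $\tau_i=0$.

## 8 Statistical Consistency of HypeGBMS

We first identify the limit of the whole process.

**Theorem 2 (Consistency, uniformly in time).** *Let $M$ be compact, and let $f$ be positive and Lipschitz.*

*(i) There is a unique family of bounded Borel maps $Y_s:M\to\mathbb H$, $s>0$, such that a population step sends $Y_s$ to $Y_{\Lambda s}$ and $\sup_\xi d(Y_s(\xi),(\xi,s))=O(s)$ as $s\to0$. The diameter of $Y_s(M)$ tends to $0$ as $s\to\infty$.*

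*(ii) If $h=h_N\to0$ subject to (S), then almost surely*
$$\max_{i\le N}\ \sup_{t\ge0}\ d\big(x_i^{(t)},Y_{h\Lambda^t}(X_i)\big)\longrightarrow0.$$

*Proof.* Constants here may depend on $f$.

*Existence and uniqueness.* For small $s$, start population steps from the zero field at scale $s\Lambda^{-J}$. By Proposition 1(i) with $\varepsilon=0$, the field at each later scale $s'\le s$ has norm at most $Cs'$. So the runs with indices $J<J'$ differ by at most $Cs\Lambda^{-J}$ at scale $s\Lambda^{-J}$. By Proposition 1(ii), they differ by at most $C(1+J)s\Lambda^{-J}$ at scale $s$.

The runs therefore converge uniformly as $J\to\infty$. The limit $Y_s$ satisfies the recursion by continuity of $\Psi_s$, and the recursion extends it to all $s$. The same comparison, applied to two families as in (i), shows that they agree for small $s$, and hence for all $s$.

*Early iterations.* For large $N$ all cells are heavy, and by the Borel–Cantelli lemma $\Omega_N$ holds eventually. The map $\xi\mapsto x^{(t)}_{\iota(\xi)}$ evolves by population steps for a density $f\cdot(1+O(\varepsilon))$. Its fields thus have initial norm at most $\varepsilon$ and one-step errors $O(\varepsilon)$. The field of $Y_h$ has norm $O(h)$.

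Let $T$ be the last time with $h\Lambda^T\le c$. By Proposition 1(ii), up to time $T$ the two processes differ by at most
$$C(1+T)\big(h+\varepsilon(1+T)\big).$$
This tends to zero, because $T\le C\log(1/h)\le C\log N$.

*Late iterations.* At time $T$ both processes lie in a fixed compact set $\{z\ge z_0,\ |x|\le R\}$, which is invariant by (1). On this set the coordinates $(u,|x|^2)$ are bi-Lipschitz, and $K_\sigma(x,x')/z'$ is smooth and bounded below. This has two consequences.

First, a step is Lipschitz in the configuration and in relative changes of the density. So the difference between the processes still tends to zero after any fixed number $j$ of further steps.

Second, the averaging weights in (1) dominate a fixed multiple of the underlying probability measure, for every query point. The ranges of the coordinates $(u,|x|^2)$ are therefore nested, and shrink by a fixed factor $\theta<1$ at each step. From time $T+j$ on, each process stays in a set of diameter $C\theta^j$. This proves the diameter claim in (i). Letting $N\to\infty$ and then $j\to\infty$, and using $\iota(X_i)=i$, proves (ii). ∎

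We now turn to hierarchical data. Consider mixtures $f=\sum_{k=1}^K\pi_kf_k$ of $C^1$ densities on $M$. Assume that component $k$ has a location $a_k\in\mathbb R^p$ and a scale $r_k\in(0,1]$ with
$$f_k\le Br_k^{-n},\qquad\int|\xi-a_k|f_k(\xi)\,d\xi\le Br_k,\qquad|\nabla f_k(\xi)|\le B\big(r_k+|\xi-a_k|\big)^{-n-1}.\tag{6}$$
This covers Gaussians of bounded eccentricity, von Mises–Fisher laws, and any smooth compactly supported shape. The components may overlap, or lie inside one another to any depth. Let $k_i$ be the latent label of $X_i$, and call
$$c_k=\big(a_k,\max(r_k,h)\big)\in\mathbb H$$
the *node* of component $k$.

The nodes encode the hierarchy. If $r_k,r_l\ge h$ and $L=|a_k-a_l|+r_k+r_l$, then
$$d(c_k,c_l)=\log(L/r_k)+\log(L/r_l)+O(1).$$
This is the length of a tree path that climbs from $c_k$ to the scale at which the two components fit in one ball, and then descends to $c_l$.

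**Theorem 3 (Points find their nodes).** *For every $K$, $B$ and $\alpha>0$ there are $R$ and $N_0$ such that, for all $N\ge N_0$, all $h$ satisfying (S) and all mixtures satisfying (6),*
$$\mathbb E\Big[\frac1N\#\{i:\ d(x_i^*,c_{k_i})>R\}\Big]\le\alpha.$$

No separation is assumed, and $R$ does not depend on the weights, locations or scales.

*Proof.* Constants here may depend on $K$ and $B$. Fix a small $\theta>0$. Call $i$ *typical* if, with $k=k_i$,
$$\pi_k\ge\theta,\qquad|X_i-a_k|\le r_k/\theta,\qquad f_k(X_i)\ge\theta^{n+1}r_k^{-n},\qquad\min_l|X_i-a_l|\ge\theta r_k.$$
The first condition fails with probability at most $K\theta$, and the second with probability at most $B\theta$. The event that the second holds and the third fails has probability at most $C\theta$, by the volume bound. The fourth fails with probability at most $C\theta^n$, since $f_k\le Br_k^{-n}$. So $i$ is typical with probability at least $1-C\theta$.

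*Typical points do not stop too low.* For typical $i$ we have $f(X_i)\ge\theta^{n+2}r_k^{-n}$. On $B(X_i,\theta r_k/2)$, every $a_l$ is at distance at least $\theta r_k/2$, so (6) gives $|\nabla f|\le B(\theta r_k/2)^{-n-1}$ there. Integrating along segments in the chart at $X_i$ shows that $X_i$ is $(b_\theta r_k,m_\theta)$-regular, for positive constants $b_\theta$ and $m_\theta$.

By Theorem 1, on $\Omega_N$ and for large $N$, point $i$ stays within $\nu/12$ of $(X_i,h\Lambda^t)$ as long as $h\Lambda^t\le b_\theta'r_k$. Since also $\tau_i\ge0$,
$$h\Lambda^{\tau_i}\ge b_\theta''\max(r_k,h).$$

*Few typical points stop too high.* For each $k$, let $t_k\ge0$ be the least integer with $\nu h\Lambda^{t_k}/12\ge r_k/\theta$. Then $h\Lambda^{t_k}\le C_\theta\max(r_k,h)$. Apply Lemma 1 with $a=a_k$ and $t_0=t_k$. All but $CKN/\sqrt\tau$ typical points have $\tau_i<t_{k_i}+\tau$.

For these points, the two bounds give
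$$d(x_i^*,c_k)\le\frac\nu{12}+\Big|\log\frac{h\Lambda^{\tau_i}}{\max(r_k,h)}\Big|+\frac1\theta\le R(\theta,\tau).$$
The expected fraction of other points is at most $C\theta+CK/\sqrt\tau+\mathbb P(\Omega_N^c)$. Choose $\theta$ small, and then $\tau$ and $N_0$ large. ∎

**Corollary 1 (Clustering).** *For every $K$, $B$ and $\alpha,\rho>0$ there is $\delta_0$ with the following property. Suppose $\delta\ge\delta_0$, all $\pi_k\ge2\rho$, and*
$$\Delta:=\min_{k\ne l}d(c_k,c_l)>4\delta.$$
*Then for large $N$, uniformly over such mixtures and with probability at least $1-\alpha$, Step 3 returns exactly $K$ clusters and labels all but $\alpha N$ points correctly.*

*Proof.* Call $i$ *good* if $d(x_i^*,c_{k_i})\le\delta/2$. Choose $\delta_0$ by Theorem 3 and Markov's inequality so that, with probability at least $1-\alpha$, fewer than $\min(\alpha,\rho/2)N$ points are not good and every component has at least $3\rho N/2$ members.

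The good points of a component number more than $\rho N$ and lie within $\delta$ of each other. They are therefore core points of one cluster. Every core point has a good point within $\delta$, so it joins one of these clusters and lies within $3\delta/2$ of that node. Core points attached to different nodes are at least $\Delta-3\delta>\delta$ apart. ∎

**Remark.** The separation condition cannot be weakened. Take Gaussians $\mathcal N(a_k,r_k^2I)$ with $h\le r_k\le1$ and weights at least $2\rho$. The overlap $\int\min(f_k,f_l)$ is a positive continuous function of $(c_k,c_l)$, invariant under translations and dilations. It is thus bounded below when $d(c_k,c_l)$ is bounded. So the Bayes error tends to zero only if $\Delta\to\infty$. In that case Corollary 1 gives consistency for every $\delta\to\infty$ with $\delta<\Delta/4$.

## 9 Comparison with Euclidean GBMS

**Proposition 2.** *Sample from $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,r^2)$ on the line. Run Euclidean GBMS with any sequence of bandwidths for any number of iterations. Form clusters from the resulting positions by thresholding distances, with or without core points. At least $N/4-o_{\mathbb P}(N)$ points are mislabelled, uniformly in $r$ and in all these choices, even if they depend on the data.*

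*Proof.* A step applies the map $x\mapsto\sum_jK_\sigma(x,x_j)x_j/\sum_jK_\sigma(x,x_j)$, with the Euclidean kernel. Its derivative is the weighted variance of the $x_j$ divided by $\sigma^2$, so it preserves order. The two clusters matched to the two components therefore lie on opposite sides of a threshold in the original data. Both components have median $0$, so one of them has at least half of its mass on the wrong side. The Glivenko–Cantelli theorem, whose rate does not depend on the distribution, transfers this to the sample uniformly over thresholds. ∎

For the same mixture, $\Delta=\log(1/\max(r,h))$. The error of HypeGBMS therefore tends to zero as $r,h\to0$, for every $\sigma$, with $\delta$ as in the preceding remark. The mixture has a single mode, so the structure recovered is not modal. The two components are told apart by their heights.

## 10 Conclusion & Future Works

Negative curvature turns an unstable iteration into a stable sweep through scales. The sample process tracks a population limit for all time, and mixture components leave the sweep at their own location-scale parameters. For unit-norm features the results also suggest how to choose the curvature: hold $\sigma\sqrt\kappa$ fixed, and take $2\sqrt\kappa$ as large as (S) allows, namely $n^{-1}\log N-O(\log\log N)$.

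The results are asymptotic, and their constants depend on the dimension, on $\sigma$ and on the number of components. The stopping rule uses the intrinsic dimension $n$. Theorem 3 concerns the recorded positions $x_i^*$, and we have not shown that each component later collapses to one point. We claim nothing for the ordered Möbius sum of [1]. Extensions to the Fréchet mean and to a growing number of components remain open.

## Appendix

This Appendix proves Proposition 1. Constants may depend on $A$. Let $\mathcal L_s=D\Psi_s(0)$.

### A.1 Comparison with the tangent plane

Fix $\xi_0\in M$, with its chart $\gamma$. For a bounded function $g$ on $M$, put $\tilde g=g\circ\gamma$ on $\{|v|<\rho_0\}$, and $\tilde g=0$ on the rest of the tangent plane.

Let $L_s$ be the derivative at zero of the map (3) when $M$ is replaced by this plane and $f$ by $1$. Its unperturbed sum $S^\flat$ is a multiple of $(1,0,\Lambda^2)$, so $\Theta(S^\flat)=0$. Differentiating under the integral gives
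$$L_sU=DU+Q_s*U,\qquad Q_s(v)=s^{-n}Q(v/s).$$
Here the constant matrix $D$ comes from the dependence of $\Phi$ on $U(\xi)$. The matrix-valued Schwartz function $Q$ comes from its dependence on $U(\xi')$.

**Lemma 3.** *For $s\le\rho_0$ we have $\|\Psi_s(0)\|\le Cs$. For all tangent vectors $v$,*
$$\big|\widetilde{\mathcal L_sU}(v)-L_s\tilde U(v)\big|\le C(|v|+s)\|U\|.$$

*Proof.* Both operators are bounded, so we may assume $|v|\le\rho_0/4$. Put $\xi=\gamma(v)$. We claim that, for each Schwartz function $F$ on $\mathbb R^p$,
$$\Big|\int_MF\Big(\frac{\xi'-\xi}s\Big)g(\xi')\frac{f(\xi')}{f(\xi)}\frac{d\xi'}{s^n}-\int F\Big(\frac{v'-v}s\Big)\tilde g(v')\frac{dv'}{s^n}\Big|\le C_F(|v|+s)\|g\|.\tag{7}$$
Points outside the chart are at distance at least $\rho_0/2$ from $\xi$, and contribute $O(s)\|g\|$. Inside the chart, write $\xi'=\gamma(v')$ and $\zeta=(v'-v)/s$. Then $(\xi'-\xi)/s$ equals $\zeta$ plus a normal vector of length at most $C(|v|+s|\zeta|)|\zeta|$. The Jacobian and the ratio $f(\xi')/f(\xi)$ are both $1+O(|v|+s|\zeta|)$. The mean value theorem and the decay of $F$ give (7).

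Taking $F=\Phi(\cdot\,;0,0)$ and $g=1$ shows that $S(\xi)=S^\flat+O(|v|+s)$ at $U=0$. At $v=0$ this gives the first assertion, since $\xi_0$ is arbitrary. It also gives $D\Theta(S(\xi))=D\Theta(S^\flat)+O(|v|+s)$. Applying (7) to the derivatives of $\Phi$ in $U$ and $U'$ gives the second assertion. ∎

### A.2 Bounded amplification on the plane

**Lemma 4.** *There is $C_*\ge1$ such that, whenever $j\le t$ and $|g(v)|\le\alpha+\beta|v|$,*
$$\big|L_{s_{t-1}}\cdots L_{s_j}\,g(0)\big|\le C_*(\alpha+\beta s_t).$$

*Proof.* We need two facts about the symbol $\hat L(k)=D+\hat Q(k)$.

First, $\|D\|<1$. The matrix $D$ is the response to moving only the query point. A tangential displacement translates the output by the same amount, which is a factor $\Lambda^{-1}$ at the new scale. A normal displacement changes the weights only at second order. Raising the query to height $e^\eta$ changes the weights, to first order, to $q(e^{-\eta/2}\zeta)$. By (1), the new squared height is then $1+e^\eta(\Lambda^2-1)$. So $D$ is diagonal, with entries $\Lambda^{-1}$, $0$ and $(\Lambda^2-1)/(2\Lambda^2)$.

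Second, $\|\hat L(0)\|=1$. A constant field $(V,\eta)$ represents an isometric copy of the plane, and is mapped to $(V/\Lambda,\eta)$.

It follows that $\|\hat L(k)\|\le1+C\min(1,|k|)$. Moreover,
$$\prod_{i\ge1}\big(1+C\min(1,\Lambda^{-i}|k|)\big)\le C'(1+|k|)^{C'},$$
because only $O(\log(2+|k|))$ factors have $\Lambda^{-i}|k|\ge1$, and the remaining factors have a bounded product. Each derivative falling on $\hat L(\Lambda^{-i}k)$ brings a factor $\Lambda^{-i}$, which is summable in $i$. By Leibniz's rule, every derivative of $\hat L(k/\Lambda)\cdots\hat L(k/\Lambda^J)$ is thus polynomially bounded, uniformly in $J$. Hence the functions $W_J$ defined by
$$\hat W_J(k)=\hat Q(k)\,\hat L(k/\Lambda)\cdots\hat L(k/\Lambda^J),\qquad J\ge0,$$
form a bounded set in Schwartz space. In particular, $\sup_J\int(1+|v|)\,|W_J(v)|\,dv<\infty$.

Expand the product according to the last time $r$ at which the term $Q_{s_r}$ is used:
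$$L_{s_{t-1}}\cdots L_{s_j}\,g=D^{t-j}g+\sum_{r=j}^{t-1}D^{t-1-r}\big(s_r^{-n}W_{r-j}(\cdot/s_r)\big)*g.$$
At $v=0$, the $r$th term is at most $C\|D\|^{t-1-r}(\alpha+\beta s_r)$. Summing over $r$ proves the lemma. ∎

### A.3 Amplification on the manifold

**Lemma 5.** *There are $b,c>0$ such that, if $j\le t$ and $s_t\le c$, then*
$$\|\mathcal L_{s_{t-1}}\cdots\mathcal L_{s_j}\|\le b(1+t-j).$$

*Proof.* Let $U_{r+1}=\mathcal L_{s_r}U_r$. In the chart at any $\xi_0$, Lemma 3 gives
$$\tilde U_{r+1}=L_{s_r}\tilde U_r+g_r,\qquad|g_r(v)|\le C(s_r+|v|)\|U_r\|.$$
Solve this recursion, evaluate at $v=0$ using Lemma 4, and take the supremum over $\xi_0$. We obtain
$$\|U_t\|\le C_*\|U_j\|+C_1s_t\sum_{r=j}^{t-1}\|U_r\|.$$
Consequently, a block of $\ell$ consecutive steps ending at scale $s$ has norm at most $2C_*$ whenever $C_1s\ell\le1/2$.

Fix an integer $b\ge2C_*$. Cut $[j,t]$, starting from $t$ and going backwards, into blocks of lengths $b,b^2,b^3,\dots$, the last possibly shorter. The $i$th block ends at a scale of at most $c\Lambda^{1-b^{i-1}}$. For small $c$ we have $C_1c\,\Lambda^{1-b^{i-1}}b^i\le1/2$ for every $i$, so each block has norm at most $b$. If there are $I\ge1$ blocks, then $b^{I-1}\le t-j$. The product therefore has norm at most $b^I\le b(t-j)$. ∎

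### A.4 Proof of Proposition 1

(i) By (4), Lemma 3 and the bound on the second derivative of $\Psi_s$,
$$U_{j+1}=\mathcal L_{s_j}U_j+O\big(\varepsilon+s_j+\|U_j\|^2\big)$$
as long as $\|U_j\|\le1$. Suppose inductively that $\|U_j\|^2\le\varepsilon+s_j$ for all $j<t$. Lemma 5 gives
$$\|U_t\|\le C(1+t)(\varepsilon+s_0)+C\sum_{j<t}(t-j)(\varepsilon+s_j)\le C\big(s_t+\varepsilon(1+t)^2\big).$$
Squaring, and using $s_t\le c$ and $\varepsilon(1+t)^4\le c$, gives $\|U_t\|^2\le2C^2c\,(s_t+\varepsilon)$. For small $c$ this is at most $\varepsilon+s_t\le1$, which closes the induction.

(ii) The difference $E_t=U_t-U_t'$ satisfies
$$E_{j+1}=\mathcal L_{s_j}E_j+O\big((\|U_j\|+\|U_j'\|)\|E_j\|+\varepsilon\big).$$
Put $E^*=\max_{t\le T}\|E_t\|$. By Lemma 5 and part (i),
$$E^*\le C(1+T)\|E_0\|+C\varepsilon(1+T)^2+C\big(s_T+\varepsilon(1+T)^4\big)E^*.$$
For small $c$, the last term is at most $E^*/2$. ∎
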